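# Combinatorial Sleeping Bandits with Fairness Constraints: Bounded Regret on Every Feasible Instance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the combinatorial sleeping multi-armed bandit model with fairness constraints (CSMAB-F) of Li, Liu, and Ji, a player repeatedly selects up to $m$ of $N$ arms whose rewards and availability have unknown distributions. Every arm must be played in a prescribed fraction of the rounds. Their algorithm has time-average regret at most $\frac{N}{2\eta}+O(\sqrt{mN\log T/T})$, where a larger design parameter $\eta$ delays fairness. We develop a polynomial-time algorithm, *Learning with Priority Blocks (LPB)*, whose time-average regret and fairness violation are both $O(1/T)$ on every feasible instance. The instance need not be strictly feasible or nondegenerate, its optimum need not be unique, and the cardinality constraint may be any matroid constraint. Uniformly over instances, LPB keeps both quantities within $O(\sqrt{mN\log T/T})$. We also prove that every algorithm with the first guarantee must pay the factor $\sqrt{\log T}$ in the second, and that our constant has the optimal dependence on the distance to degeneracy.

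## I. Introduction

The multi-armed bandit (MAB) model describes a player who learns the values of several actions while collecting their rewards. In resource allocation, the player often takes several actions at once, finds some of them unavailable, and owes each a minimum level of service. A wireless access point, for example, serves several clients per frame, cannot reach those in a deep fade, and must meet a delivery ratio for each.

Li, Liu, and Ji [1] combined these features in the CSMAB-F model. Their *Learning with Fairness Guarantee (LFG)* algorithm ranks each arm by a virtual queue length plus $\eta$ times an upper confidence bound (UCB). It meets every strictly feasible requirement in the long run, and its cumulative regret is at most $NT/(2\eta)+O(\sqrt{mNT\log T}+N)$. However, its queue bound grows linearly in $\eta$. They asked whether a time-average regret of order $\log T/T$ can be proved, and whether matroids can be handled. We answer both questions with a new algorithm.

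First, we prove that *the cumulative regret and the cumulative fairness violation of LPB stay bounded for all time on every feasible instance*. The bound is polynomial in $N$, the inverse gaps, and the inverse of the smallest required fraction. LPB knows neither the gaps nor the horizon. To our knowledge, bounded regret was previously known for this model only when the arms never sleep.

Second, the same algorithm has regret and violation $O(\sqrt{mNT\log T})$ uniformly over feasible instances. A simpler algorithm, which LPB uses as a fallback, achieves $O(\sqrt{mNT})$.

Finally, we show that boundedness and a uniform $O(\sqrt T)$ rate are incompatible. Among algorithms with the boundedness property, LPB has the optimal worst-case dependence on $T$.

Sections II and III cover related work and the model. Section IV describes LPB, and Section V states the results. Section VI discusses applications, and Section VII concludes. The theorems are proved in the Appendix.

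## II. Related Work

For CSMAB-F itself, Thompson sampling attains a bound of the same form as LFG [2]. Pessimistic-optimistic algorithms obtain $\tilde O(\sqrt T)$ regret and eventually zero violation under strict feasibility [3], [4]. When all arms are always available, logarithmic regret is proved in [5], and constant regret with zero expected violation in [6]. In that case the region of achievable selection rates is known. With sleeping arms it must be learned.

CSMAB-F is also a constrained contextual bandit whose context is the available set. For that class, $\tilde O(\sqrt T)$ regret and violation are achievable without strict feasibility [7]. The closest instance-dependent result is due to Ben Yahmed [8], who obtains $O(\log T)$ regret with $\tilde O(\sqrt T)$ violation when the benchmark linear program (LP) is nondegenerate. For hard budgets and full-information feedback, Chen et al. [9] obtain constant regret when the LP optimum is unique and nondegenerate. They also prove an $\Omega(\sqrt T)$ gap when it is unique and degenerate. These works allow other constraints than ours, whereas our result uses the structure of selection constraints.

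Technically, the closest idea is to identify an optimal LP basis and then correct deviations by feedback. Jiang and Ye [10] use it to obtain logarithmic bounds for strictly feasible constrained Markov decision processes, without nondegeneracy. In dynamic matching with known rewards, queue-based policies have bounded regret under a general position condition [11], [12].

We borrow several other tools:

- Our blocks adapt the greedy and decomposition methods for polymatroids [13]–[15].
- Within a block we serve the largest debt first [16], and we bound the debts by Hajek's exponential drift method [17].
- Testing a specialized policy and switching to a robust one follows [18].
- The fallback is LFG with a monotone version of the MOSS index [19].
- The lower bound is a superefficiency argument in the spirit of [20].

## III. System Model and Problem Formulation

Let $\mathcal N=\{1,\dots,N\}$, with $N\ge2$, carry a known matroid with rank function $\rho$ and rank $m\ge1$. The model of [1] is the case $\rho(U)=\min\{m,|U|\}$.

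In round $t=0,1,\dots$, the player observes the available set $A(t)$ and plays an independent set $S(t)\subseteq A(t)$, with indicator vector $d(t)$. She observes $X_i(t)$ for $i\in S(t)$ and earns $R(t)=\sum_{i\in S(t)}w_iX_i(t)$. The sets $A(t)$ are i.i.d., the vectors $X(t)\in[0,1]^N$ are i.i.d., and the two sequences are independent. Both distributions are unknown. We scale the known positive weights so that $w_i\le1$ and put $\theta_i=\mathbb E[w_iX_i(t)]$.

We write $x(U)=\sum_{i\in U}x_i$ and $\{x>s\}=\{i:x_i>s\}$. The norm $\|\cdot\|$ is Euclidean, and $\mathbb E_t$ conditions on the rounds before $t$. The letter $C$ denotes absolute constants that may change between occurrences.

An *$A$-only policy* chooses $S(t)$ as a fixed randomized function of $A(t)$. The mean action vectors of such policies form a polytope $\mathcal X$, which contains $\mathbb E[d(t)]$ for every policy. A requirement $r\in(0,1)^N$ is *feasible* if some $x\in\mathcal X$ satisfies $x\ge r$. We assume feasibility throughout. Let $x^*$ maximize $\theta\cdot x$ over such $x$, and let $R^*=\theta\cdot x^*$.

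The *deficit* of arm $i$ over rounds $a,\dots,b-1$ is $D_i(a,b)=\sum_{t=a}^{b-1}(r_i-d_i(t))$. Our performance metrics are

$$\mathrm{Reg}(T)=TR^*-\mathbb E\sum_{t<T}R(t),\qquad \mathrm{Vio}(T)=\sum_i\big[\mathbb E D_i(0,T)\big]^+ .$$

The time-average regret of [1] is $\mathrm{Reg}(T)/T$. The fairness requirement of [1] is exactly $\mathrm{Vio}(T)=o(T)$. We also use the stronger metric

$$\overline{\mathrm{Vio}}(T)=\mathbb E\sum_i[D_i(0,T)]^+\ge\mathrm{Vio}(T).$$

Define the *capacity* $f(U)=\mathbb E\rho(A(t)\cap U)$ and the *slack* $g(U)=f(U)-r(U)$. Both are submodular. Every $x\in\mathcal X$ satisfies $x(U)\le f(U)$, so $g\ge0$ and $r(\mathcal N)\le m$.

To *play greedily* in a given order means to scan the arms in that order and add each available arm that preserves independence.

**Lemma 1.** *Suppose round $t$ is played greedily in an order determined by earlier rounds. Every prefix $U$ of the order satisfies $|S(t)\cap U|=\rho(A(t)\cap U)$. If $p\ge0$ is determined by earlier rounds and is nonincreasing along the order, then $\mathbb E_t[p\cdot d(t)]\ge p\cdot x$ for all $x\in\mathcal X$.*

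*Proof.* The set $S(t)\cap U$ is a maximal independent subset of $A(t)\cap U$, which gives the first claim. Its conditional expected size is therefore $f(U)\ge x(U)$. The second claim follows from $p\cdot z=\int_0^\infty z(\{p>s\})\,ds$, since each $\{p>s\}$ is a prefix. ∎

Our instance-dependent bound involves $r_{\min}=\min_i r_i$ and two gaps:

- $\Delta$ is the smallest positive value of $\theta_i-\theta_j$.
- $\gamma$ is the smallest positive value of $g(U)-\min_{U'\supseteq W}g(U')$, over all level sets $W=\{\theta>s\}$ with $s\in\mathbb R$ and all $U\supseteq W$.

Each gap is capped at 1, and equals 1 if there is no positive value. Exact ties are ignored, so *both gaps are positive on every instance*. Put

$$K=\frac{m^2N}{\gamma^2}+\frac{mN}{r_{\min}^2}+\frac1{r_{\min}\Delta^2}.$$

## IV. The LPB Algorithm

There are two main challenges. The first is that capacity given to the wrong group of arms may be lost forever, whereas errors inside a group can be repaid. LPB therefore imposes strict priorities between blocks of arms and uses queues only within blocks. The second is that the estimated blocks may be wrong for a long time. LPB therefore monitors its performance and keeps a fallback.

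Round 0 is played arbitrarily. For $n=1,2,4,\dots$, *epoch $n$* consists of rounds $n,\dots,2n-1$ and uses the parameters

$$\lambda_n=\log(2n),\qquad \tau_n=4m\sqrt{N\lambda_n/n},\qquad q_n=\sqrt{mn\lambda_n},\qquad \omega_n=\sqrt N\,q_n .$$

Let $h_i(t)$ be the number of plays of arm $i$ before round $t$, and let $\hat\theta_i(t)$ be the mean of its observed weighted rewards. In epoch $n$, put

$$\beta_i(t)=\sqrt{3\lambda_n/h_i(t)},\qquad \bar\theta_i(t)=\min\{1,\hat\theta_i(t)+\beta_i(t)\},$$

$$\hat f(U)=\frac1n\sum_{t<n}\rho(A(t)\cap U),\qquad \hat g(U)=\hat f(U)-r(U).$$

An unplayed arm has $\hat\theta_i=0$ and $\beta_i=\infty$.

### A. Blocks and Queues

At the start of epoch $n$, the following procedure is run with $\hat\theta=\hat\theta(n)$ and $\beta=\beta(n)$.

> **Procedure Peel.** Start with $U=\emptyset$ and repeat the steps below until $U=\mathcal N$. Here
> $$\hat c(L,B)=\min\{\hat g(U\cup V)-\hat g(U):L\subseteq V\subseteq B,\ V\neq\emptyset\},$$
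> and an empty minimum is $\infty$.
>
> 1. Set $B=\mathcal N\setminus U$. If $\hat c(\emptyset,B)\le\tau_n$, set $L=\emptyset$. Otherwise set $L=\{i\in B:\hat\theta_i+\beta_i\ge\max_{j\in B}(\hat\theta_j-\beta_j)\}$.
> 2. Fix $c=\hat c(L,B)$. Examine each $j\in B\setminus L$ in increasing order, and delete it from $B$ if $\hat c(L,B\setminus\{j\})-c\le\tau_n$.
> 3. Output $B$ as the next block. If $L=\emptyset$, call $B$ *critical* and call its lowest-indexed arm the *anchor*. Otherwise call $B$ a *surplus* block and call the arms of $L$ its *leaders*. All other arms of $B$ are *followers*.
> 4. Set the target $r_i'=r_i$ for followers and $r_i'=0$ for an anchor. For leaders set $r'_i=r_i+y_i/2$, where $y$ maximizes $\sum_{i\in L}\log y_i$ over
> $$\hat P=\{z\in\mathbb R_+^L:z(W)\le\hat c(W,B)\text{ for all nonempty }W\subseteq L\}.$$
> 5. Replace $U$ by $U\cup B$.

In Step 4 every right-hand side exceeds $\tau_n$, so $y$ exists and is positive. The ordered blocks, together with the roles of the arms, form the *structure* of the epoch.

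In *priority mode*, LPB plays greedily. Earlier blocks come first, and the arms within a block are sorted by decreasing $Q_i$, with ties broken by index. The queues evolve as

$$Q_i(t+1)=\begin{cases}Q_i(t)+r_i'-d_i(t),& i\text{ a follower},\\ [Q_i(t)+r_i'-d_i(t)]^+,&\text{otherwise.}\end{cases}\tag{1}$$

A follower's queue can be negative, so excess service is remembered and later withdrawn.

### B. Alarm and Fallback

For $v\in[0,1]^N$, define the empirical benchmark

$$\hat R(v)=v\cdot r+\int_0^1\min_{U\supseteq\{v>s\}}\hat g(U)\,ds .$$

In round $t=n+u$, let $\hat R_t=\hat R(\bar\theta(n+u'))$, where $u'$ is the largest of $0,1,3,7,\dots$ not exceeding $u$. An *alarm* is raised after round $t$ if

$$\sum_{s=n}^t\big(\hat R_s-R(s)\big)>40\,\omega_n\qquad\text{or}\qquad\sum_i[D_i(n,t+1)]^+>40\,\omega_n .\tag{2}$$

The fallback, **LFG-M**$(n)$, sets $\eta=\sqrt{mn/N}$ and uses only its own samples and queues. Its queues start at zero and obey $\tilde Q_i\leftarrow[\tilde Q_i+r_i-d_i]^+$. Let $\hat\theta_{i,a}$ be the mean of its first $a$ weighted samples of arm $i$. After $h$ such samples, its index is

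$$\tilde\theta_i=\min\Big\{1,\ \min_{1\le a\le h}(\hat\theta_{i,a}+b_a)\Big\},\qquad b_a=\sqrt{\tfrac4a\,[\log(\eta^2/a)]^+}.$$

It plays greedily by decreasing $\tilde Q_i+\eta\tilde\theta_i$.

> **Algorithm 1: Learning with Priority Blocks (LPB).** Set $Q=0$. In each epoch $n$:
>
> 1. Run Peel.
> 2. If the structure has changed or $\|Q\|>q_n$, reset $Q$ to $0$.
> 3. Play in priority mode until the epoch ends or an alarm is raised.
> 4. After an alarm, freeze $Q$ and run a fresh copy of LFG-M$(n)$ for the rest of the epoch.

*Remark:* Leaders always have $Q_i\ge0$, and anchors always have $Q_i=0$. The increments $y_i/2$ ensure that tied leaders are all sampled often enough to avoid false alarms.

A round requires one sort and one greedy scan. Peel and $\hat R$ each reduce to polynomially many submodular minimizations [14], [15], and they are evaluated $O(\log^2T)$ times in $T$ rounds.

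## V. Main Results

### A. Feasibility Optimality

We begin with a guarantee that does not involve the gaps.

**Theorem 1.** *On every feasible instance and for every $T\ge1$, LPB satisfies*

$$\max\{\mathrm{Reg}(T),\overline{\mathrm{Vio}}(T)\}\le C\sqrt{mNT\log(2T)} .$$

*Running LFG-M$(n)$ throughout each epoch $n$ instead gives the bound $C\sqrt{mNT}$.*

The proof is in Appendix A.

*Remark:* Both algorithms meet every feasible requirement, including those on the boundary of the feasibility region. Neither bound contains a strict feasibility margin or a term linear in $T$.

### B. Upper Bound on Regret

The following is our main result.

**Theorem 2.** *On every feasible instance, LPB satisfies*

$$\sup_{T\ge1}\ \max\{\mathrm{Reg}(T),\mathrm{Vio}(T)\}\le\Psi:=C\sqrt{mNK}\,\log K .$$

*If $g$ has a unique minimizer over the supersets of each level set of $\theta$, then also $\sup_T\overline{\mathrm{Vio}}(T)\le\Psi$.*

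The proof is in Appendix B. The uniqueness condition holds for all $r$ outside finitely many hyperplanes.

Under strict feasibility, the remaining violation can be removed at a cost that grows arbitrarily slowly. Reserve a deterministic set of rounds, of which $b(T)$ precede round $T$. In reserved rounds, play greedily by decreasing deficit accumulated over reserved rounds. Run LPB separately on the other rounds.

**Corollary 1.** *This policy has $\mathrm{Reg}(T)\le\Psi+m\,b(T)$. If $r+\epsilon\mathbf 1$ is feasible, then $\mathrm{Vio}(T)=0$ whenever $\epsilon\, b(T)-\sqrt{2m\,b(T)}\ge\Psi$.*

*Remark:* Theorem 2 gives time-average regret $O(1/T)$, below the order $\log T/T$ asked about in [1]. For CSMAB-F, it improves the regret and violation bounds $(O(\log T),\tilde O(\sqrt T))$ of [8] to $(O(1),O(1))$, and it removes the nondegeneracy assumption. Corollary 1 obtains eventually zero violation, as in [3], [4], with $\tilde O(\sqrt T)$ regret replaced by any prescribed rate that tends to infinity.

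### C. Lower Bounds

Let $N=2m$ and $\rho(U)=\min\{m,|U|\}$. There are $m$ *high* arms with constant reward 1 and $r_i=1/4$, and $m$ *low* arms with constant reward 0 and $r_i=1/2$. For $0\le\delta\le1/4$, define two instances:

- In $I_\delta$, the low arms are always available. The high arms are all available with probability $1/2+\delta$, and otherwise all asleep.
- In $J_\delta$, these two availability patterns are exchanged.

**Theorem 3.** *Let $T$ exceed a suitable absolute constant, and let $\delta=\frac1{40}\sqrt{\log T/T}$. The following hold for every policy.*

1. *If $\mathrm{Reg}(T)\le mT^{1/4}$ on $I_0$, then $\mathrm{Vio}(T)\ge\frac m{80}\sqrt{T\log T}$ on $I_\delta$.*
2. *If $\mathrm{Vio}(T)\le mT^{1/4}$ on $J_0$, then $\mathrm{Reg}(T)\ge\frac m{80}\sqrt{T\log T}$ on $J_\delta$.*
3. *On $I_0$, $\mathrm{Reg}(T)+\overline{\mathrm{Vio}}(T)\ge m\sqrt T/C$.*

The proof is in Appendix G.

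*Remark:* Consider any policy whose regret and violation are bounded on every feasible instance. By parts 1 and 2, each has worst case $\Omega(\sqrt{mNT\log T})$ when $N=2m$. This matches Theorem 1.

For $m=1$, both $I_\delta$ and $J_\delta$ have $\gamma=\delta$, $\Delta=1$, and $r_{\min}=1/4$. The same lower bounds then read $\Omega(\gamma^{-1}\log(1/\gamma))$. This matches Theorem 2, including the logarithm.

Part 3 is the familiar obstruction at a degenerate LP (compare [9]). It shows that $\overline{\mathrm{Vio}}$ cannot replace $\mathrm{Vio}$ in Theorem 2 on all instances.

## VI. Applications

The results apply to the scheduling, advertising, and crowdsourcing problems of [1]. Matroids also cover per-band limits in wireless scheduling (partition matroids) and workers qualified for different subtasks (transversal matroids).

As an illustration, take the three-arm example of [1]. It has $m=2$, $\theta=(0.4,0.5,0.7)$, $r=(0.5,0.6,0.4)$, and independent availability with probabilities $(0.9,0.8,0.7)$. Here $g(\{3\})=0.3$, $g(\{2,3\})=0.5$, and $g(\mathcal N)=0.396$. With exact data, Peel returns the block $\{3\}$ and then the block $\{1,2\}$ with leader 2. Thus arm 3 is played whenever available, arm 1 is held at its requirement, and arm 2 takes the rest.

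If $r_1$ rises to $0.596$, the second block becomes critical. Its total deficit is then a centered random walk, whose fluctuations have order $\sqrt T$ but contribute nothing in expectation. This is why Theorem 2 survives degeneracy.

## VII. Conclusion

We showed that CSMAB-F admits bounded regret and bounded fairness violation on every feasible instance. The same algorithm has the best worst-case dependence on $T$ that this property allows.

We have not optimized the numerical constants or the dependence of $\Psi$ on $m$, $N$, $\Delta$, and $r_{\min}$. Two further questions remain. Can a policy that does not know the gaps combine bounded regret with eventually zero violation on strictly feasible instances? Do the results extend efficiently beyond matroids?

## Appendix

The decision in round $t$ is independent of $X(t)$. Hence the successive observations of each arm are i.i.d., where we append independent copies if the arm is played only finitely often. Hoeffding's inequality and a union bound over sample sizes give, for each arm $i$ and epoch $n$,

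$$\mathbb P\big(\exists t\in[n,2n):|\hat\theta_i(t)-\theta_i|>\beta_i(t)\big)\le2(2n)^{-5}.\tag{3}$$

### A. Proof of Theorem 1

Appendix C shows that a fresh run of LFG-M$(n)$ lasting $u\le n$ rounds satisfies

$$\mathrm{Reg}(u)\le C\sqrt{mNn},\qquad\mathbb E\|\tilde Q(u)\|_1\le C\sqrt{mNn},\tag{4}$$

$$\mathbb P(\tilde Q_i(u)>\eta+z)\le N(n+1)e^{-z^2/(4n)}\qquad(0\le z\le2n).\tag{5}$$

The queue $\tilde Q_i(u)$ dominates the deficit of arm $i$ over the run. Summing (4) over epochs proves the second claim of the theorem.

For LPB, fix an epoch $n<T$ and consider its rounds before $T$. The fallback starts at a stopping time, so (4) applies to it conditionally on the past.

Each statistic in (2) grows by at most $m$ per round, since $r(\mathcal N)\le m$ and $\hat R(v)\le v\cdot r+\hat g(\mathcal N)\le m$. The priority rounds therefore contribute at most $40\omega_n+m$ to $\overline{\mathrm{Vio}}$. Their contribution to the regret is at most

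$$40\omega_n+m+\sum_{t=n}^{2n-1}\mathbb E[R^*-\hat R_t]^+ .$$

To bound the last sum, let $\pi(Z)$ be the mean action of an optimal $A$-only policy when the available set is $Z$. Put $\hat x=\frac1n\sum_{t<n}\pi(A(t))$. Then $\hat f(U)\ge\hat x(U)$ for all $U$. Since $x^*\ge r$, every $U\supseteq W$ satisfies

$$\hat g(U)\ge(x^*-r)(W)-\|\hat x-x^*\|_1 .$$

Integrating over $W=\{v>s\}$ gives $\hat R(v)\ge v\cdot x^*-\|\hat x-x^*\|_1$ for all $v$. Moreover,

$$\mathbb E\|\hat x-x^*\|_1\le\sum_i\sqrt{x_i^*/n}\le\sqrt{mN/n}.$$

Together with (3), this yields $\mathbb E[R^*-\hat R_t]^+\le\sqrt{mN/n}+2m(2n)^{-5}$.

Epoch $n$ thus contributes at most $C\omega_n$ to either metric, and round 0 contributes at most $m$. Summing over the powers of two below $T$ completes the proof. ∎

### B. Proofs of Theorem 2 and Corollary 1

**The true structure.** Run Peel with $\hat g=g$, $\hat\theta=\theta$, $\beta=0$, and $\tau_n=0$. We call the result the *true structure*. Denote its blocks by $B_1,B_2,\dots$ and its leader sets by $L_l$. Put

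$$U_l=B_1\cup\dots\cup B_l,\qquad g_l(V)=g(U_{l-1}\cup V)-g(U_{l-1}).$$

Let $\phi_l$ be the mean reward of the leaders, or of the anchor, of $B_l$. Appendix D proves the following lemma.

**Lemma 2.**

- *(a) If $B_l$ is critical, then $g_l(B_l)=0$, and $g_l(V)\ge\gamma$ for $\emptyset\ne V\subsetneq B_l$.*
- *(b) If $B_l$ is a surplus block, then $g_l(V)\ge\gamma$ for $\emptyset\neq V\subseteq B_l$, and $g_l(V)\ge g_l(B_l)+\gamma$ for $L_l\subseteq V\subsetneq B_l$.*
- *(c) Peel returns the true structure if $\|\hat g-g\|_\infty\le\tau_n/2$, $2\tau_n<\gamma$, and $|\hat\theta_i-\theta_i|\le\beta_i<\Delta/4$ for all $i$.*
- *(d) Under the uniqueness condition of Theorem 2, no block is critical.*

For $s\in[0,1]$, let $l(s)$ index the first surplus block with $\phi_l\le s$, and put $U(s)=U_{l(s)-1}$. If there is no such block, put $U(s)=\mathcal N$.

Leaders have the largest mean among the arms not yet placed. Hence $\{\theta>s\}\subseteq U(s)$, and $\phi_l$ strictly decreases along the surplus blocks. By Lemma 2(a), $g(U(s))$ is the sum of $g_l(B_l)$ over the surplus blocks with $\phi_l>s$. Since $x^*\ge r$ and $(x^*-r)(U)\le g(U)$, we obtain

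$$R^*\le R^\circ:=\theta\cdot r+\int_0^1g(U(s))\,ds=\theta\cdot r+\sum_l\phi_l\,g_l(B_l).\tag{6}$$

**A telescoping bound.** Define

$$\xi_l(t)=\rho(A(t)\cap U_l)-\rho(A(t)\cap U_{l-1}),\qquad M_l(a,b)=\sum_{t=a}^{b-1}\big(\mathbb E\xi_l-\xi_l(t)\big).$$

These quantities do not depend on the policy, and $\mathbb E\xi_l=r(B_l)+g_l(B_l)$. Let $\tilde M_i=M_l$ if $i$ is the anchor of $B_l$, and $\tilde M_i=0$ for all other arms. Suppressing the arguments $(a,b)$ on the right, set

$$\Gamma(a,b)=\max\Big\{\sum_i[D_i-\tilde M_i]^+,\ \ \sum_{t=a}^{b-1}\big(R^\circ-\theta\cdot d(t)\big)-\sum_l\phi_lM_l\Big\}.$$

The function $\Gamma$ is subadditive over adjacent intervals. Also $\Gamma(a,b)\le2m(b-a)$, because $r(\mathcal N)$, $R^\circ$, and $\sum_l\xi_l(t)$ are each at most $m$.

Suppose rounds $a,\dots,b-1$ are played in priority mode with the true structure and no intervening reset. Write $\delta Q=Q(b)-Q(a)$. Here and below, a queue at a left endpoint is read after any reset, and a queue at a right endpoint is read before it.

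By (1), followers have $D_i=\delta Q_i$ and leaders have $D_i\le\delta Q_i$. By Lemma 1, block $B_l$ receives exactly $\xi_l(t)$ plays in round $t$, so

$$\sum_{i\in B_l}D_i=M_l-(b-a)g_l(B_l).$$

For the anchor $i$ of $B_l$, this gives $D_i-\tilde M_i=-\sum_{j\in B_l\setminus\{i\}}\delta Q_j$. With (6), it also gives

$$\sum_{t=a}^{b-1}\big(R^\circ-\theta\cdot d(t)\big)-\sum_l\phi_lM_l=\sum_l\sum_{i\in B_l}(\theta_i-\phi_l)D_i .$$

Only followers contribute to the right-hand side. On such an interval we therefore have

$$\Gamma(a,b)\le2\|\delta Q\|_1\le2\sqrt N\big(\|Q(a)\|+\|Q(b)\|\big).\tag{7}$$

**Late epochs.** Put

$$\kappa=\frac{\gamma}{4\sqrt N},\qquad\alpha=\frac{\kappa}{8m},\qquad\nu=\frac{\alpha\kappa}4 .$$

Let $n_0$ be the least power of two above $C_0K\log K$, where $C_0$ is a sufficiently large absolute constant. Every epoch $n\ge n_0$ then satisfies

$$N\le n,\quad2\tau_n<\gamma,\quad184\,\omega_n\le r_{\min}n,\quad192\lambda_n<r_{\min}\Delta^2n,\quad6\lambda_n\le\alpha q_n\le\nu n,\tag{8}$$

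since each inequality follows from $n\ge CK\lambda_n$. In particular, $\lambda_n\ge1$ and $2/\nu\le n_0$.

Let $G_n$ be the event that epoch $n$ has the true structure and $\|\hat g-g\|_\infty\le\tau_n/2$. This event is determined before round $n$. Appendix E shows that, for $n\ge n_0$ and on $G_n$, every priority round of epoch $n$ satisfies

$$\mathbb E_t\,e^{\alpha\|Q(t+1)\|}\le(1-\nu)e^{\alpha\|Q(t)\|}+2,\qquad\|Q(t+1)\|\le\|Q(t)\|+\sqrt{2m}.\tag{9}$$

Call epoch $n$ *good* if $G_n$ holds, no alarm is raised, and the epoch ends with $\|Q\|\le q_n$. Otherwise call it *bad*. No reset occurs between consecutive good epochs. Appendix F shows that

$$\mathbb P(\text{epoch }n\text{ is bad})\le n^{-4}\qquad(n\ge n_0).\tag{10}$$

**Completing the proof.** We have $\omega_{n_0}\le C\sqrt{mNK}\log K$, so Theorem 1 covers $T\le2n_0$. Let $T>2n_0$, and let $n\ge2n_0$ be the epoch containing round $T-1$.

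If none of the epochs $n_0,\dots,n$ is bad, put $\sigma=n_0$. Otherwise put $\sigma=\min\{T,2k\}$, where $k$ is the last bad one. When $\sigma<T$, round $\sigma$ starts an epoch, $\|Q(\sigma)\|\le q_\sigma$, and (7) applies from $\sigma$ to $T$. Hence

$$\Gamma(n_0,T)\le2m(\sigma-n_0)+2\sqrt N\,\big(q_\sigma+\|Q(T)\|\big)\mathbb 1\{\sigma<T\}.\tag{11}$$

By (10), with sums over powers of two $k\ge n_0$,

$$\mathbb E[\sigma-n_0]\le\sum_k2k^{-3}\le1,\qquad\mathbb E\big[q_\sigma\mathbb 1\{\sigma<T\}\big]\le q_{n_0}+\sum_kk^{-4}q_{2k}\le Cq_{n_0}.$$

It remains to bound $\mathbb E[\|Q(T)\|\mathbb 1\{\sigma<T\}]$. If $\sigma<T$ and epoch $n/2$ is bad, then $\|Q(T)\|\le q_n+n\sqrt{2m}$. By (10), this case contributes at most $C\sqrt m$.

For the other case, let $\chi_t$ indicate that rounds $n/2,\dots,t-1$ were all priority rounds, in epochs $k$ where $G_k$ holds, with no reset between them. Then $\chi_{t+1}\le\chi_t$, and $\chi_{t+1}$ is determined before round $t$. Also $\chi_T=1$ when epochs $n/2$ and $n$ are both good. Multiplying (9) by $\chi_{t+1}$, iterating, and using (8) gives

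$$\mathbb E\big[\chi_Te^{\alpha\|Q(T)\|}\big]\le e^{\alpha q_{n/2}-\nu n/2}+2/\nu\le1+n_0 .$$

By Jensen's inequality,

$$\mathbb E[\chi_T\|Q(T)\|]\le\alpha^{-1}\log(2+n_0)\le\lambda_{n_0}/\alpha\le q_{n_0}.$$

Thus (11) yields $\mathbb E\Gamma(n_0,T)\le C\omega_{n_0}$.

The endpoints $n_0$ and $T$ are deterministic, so $\mathbb EM_l(n_0,T)=0$. Using (6) and the definition of $\Gamma$, we conclude that

$$\mathrm{Reg}(T)\le\mathrm{Reg}(n_0)+\mathbb E\Gamma(n_0,T),\qquad\mathrm{Vio}(T)\le\mathrm{Vio}(n_0)+\mathbb E\Gamma(n_0,T).$$

Theorem 1 bounds the terms at $n_0$ by $C\omega_{n_0}$. Under the uniqueness condition, Lemma 2(d) gives $\tilde M=0$, so the second inequality also holds for $\overline{\mathrm{Vio}}$. ∎

**Proof of Corollary 1.** Each reserved round adds at most $m$ to the regret. Let $Z_i(k)$ be $k\epsilon$ plus the deficit of arm $i$ over the first $k$ reserved rounds. The vector $[Z(k)]^+$ is nonincreasing along the order used in the next reserved round, and

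$$\|[Z(k+1)]^+\|^2\le\|[Z(k)]^+\|^2+2[Z(k)]^+\cdot(r+\epsilon\mathbf 1-d)+2m .$$

By Lemma 1, the middle term has nonpositive expectation. Hence $\mathbb EZ_i(k)\le\sqrt{2mk}$. Each arm's total expected deficit is therefore at most $\Psi+\sqrt{2m\,b(T)}-\epsilon\,b(T)$. ∎

### C. Bounding the Cost of the Fallback

We prove (4) and (5), counting time from the start of the run. Note that $\|r-d\|^2\le2m$ and $mn/\eta=N\eta=\sqrt{mNn}$.

**Queues.** Put $Y_i=[\tilde Q_i+\eta\tilde\theta_i-\eta]^+$, so that $Y(0)=0$ and $\tilde Q_i\le Y_i+\eta$. The index $\tilde\theta_i$ lies in $[0,1]$ and never increases. Treating the cases $\tilde Q_i(t+1)=0$ and $\tilde Q_i(t+1)>0$ separately gives

$$Y_i(t+1)\le[Y_i(t)+r_i-d_i(t)]^+ .$$

The vector $Y$ is nonincreasing along the order played, so Lemma 1 gives $\mathbb E_t[Y\cdot(r-d)]\le0$. Therefore $\mathbb E\|Y(u)\|^2\le2mu$, and $\mathbb E\|\tilde Q(u)\|_1\le N\eta+\sqrt{2mNn}$.

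For $\zeta\in[0,1]$, put $\Phi=\sum_ie^{\zeta Y_i}$. Use $e^{[x]^+}\le1+e^x$, the inequality $e^x\le1+x+x^2$ for $|x|\le1$, and Lemma 1 with $p_i=e^{\zeta Y_i}$. These give

$$\mathbb E_t\Phi(t+1)\le N+(1+\zeta^2)\Phi(t).$$

Hence $\mathbb E\Phi(u)\le N(n+1)e^{\zeta^2n}$. Markov's inequality with $\zeta=z/(2n)$ proves (5).

**Regret.** If $\eta\le1$, the regret is at most $mn\le\sqrt{mNn}$. Let $\eta>1$, and write

$$\theta\cdot(x^*-d)=\tilde\theta\cdot(x^*-d)+(\theta-\tilde\theta)\cdot x^*+(\tilde\theta-\theta)\cdot d .$$

We bound the expected sum of each term over the run.

For the first term, Lemma 1 with $p=\tilde Q+\eta\tilde\theta$, together with $x^*\ge r$, gives

$$\tfrac12\mathbb E_t\big[\|\tilde Q(t+1)\|^2-\|\tilde Q(t)\|^2\big]\le m-\eta\,\mathbb E_t[\tilde\theta\cdot(x^*-d)].$$

By telescoping, this term contributes at most $mn/\eta$.

For the second term we use [21, Lemma 9.3]. It states that if $\bar Z_a$ is the mean of the first $a$ terms of an independent, centered, 1-subgaussian sequence, then for $\delta\in(0,1)$ and $z>0$,

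$$\mathbb P\Big(\exists a\ge1:\ \bar Z_a+\sqrt{\tfrac4a\big[\log\tfrac1{a\delta}\big]^+}+z\le0\Big)\le\frac{15\delta}{z^2}.$$

Taking $\delta=\eta^{-2}$ and integrating gives $\mathbb E[\theta_i-\tilde\theta_i(t)]^+\le2\sqrt{15}/\eta$. This term contributes at most $2\sqrt{15}\,mn/\eta$.

For the third term, the first play of an arm contributes at most 1. Its $(a+1)$-th play contributes at most $b_a+1/\eta+[\hat\theta_{i,a}-\theta_i-1/\eta]^+$. Comparison with an integral gives $\sum_ab_a\le2\sqrt{2\pi}\,\eta$. Hoeffding's inequality gives

$$\sum_{a\ge1}\mathbb E[\hat\theta_{i,a}-\theta_i-1/\eta]^+\le\int_{1/\eta}^\infty\sum_{a\ge1}e^{-2az^2}dz\le\int_{1/\eta}^\infty\frac{dz}{2z^2}=\frac\eta2 .$$

There are at most $mn$ plays, so this term contributes at most $mn/\eta+CN\eta$. This proves (4). ∎

### D. Proof of Lemma 2

Call $U$ *optimal for* $W$ if it minimizes $g$ over the supersets of $W$. We show by induction that each $U_l$ is optimal for some level set of $\theta$. Since $g\ge0$, the set $U_0=\emptyset$ is optimal for $\emptyset$.

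Suppose $U=U_{l-1}$ is optimal for the level set $W$. By the definition of $\gamma$, every value $g_l(V)$ is either 0 or at least $\gamma$.

In the exact Step 2, call $V$ a *minimizer* if it attains the minimum defining $c$. The current set $B$ always contains a minimizer. If the final $B$ properly contained a minimizer $V$, any $j\in B\setminus V$ would have been deleted when examined. So $B_l$ is a minimizer and contains no other.

If $B_l$ is critical, then $c=0$. This proves (a), and $U_l$ is again optimal for $W$. Both $U_{l-1}$ and $U_l$ are then optimal for $W$, which proves (d).

If $B_l$ is a surplus block, then $g_l(V)\ge\gamma$ for every nonempty $V\subseteq\mathcal N\setminus U$. Let $W'=\{i:\theta_i\ge\phi_l\}$. This is a level set with $W'\setminus U=L_l\ne\emptyset$. Level sets are nested, so $W\subseteq W'$. For any $Z\supseteq W'$ we have $Z\cap U\supseteq W$, and submodularity gives

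$$g(Z\cup U)\le g(Z)+g(U)-g(Z\cap U)\le g(Z).$$

The minimum of $g$ over supersets of $W'$ is thus attained at a superset of $U\cup L_l$. Hence $U_l$ is optimal for $W'$, which completes the induction. It also follows that, for $V\supseteq L_l$, the difference $g_l(V)-g_l(B_l)$ is 0 or at least $\gamma$. Since $B_l$ contains no other minimizer, (b) follows.

For (c), we have just shown that every quantity compared with $\tau_n$ in Steps 1 and 2 has exact value 0 or at least $\gamma$. When finite, it is a difference of two values or minima of $g$, so its estimate has error at most $\tau_n$. Since $2\tau_n<\gamma$, each comparison has the same outcome as in the exact run. The condition on $\beta$ makes $L$ exactly the set of remaining arms with the largest mean. The two runs therefore agree step by step. ∎

### E. Bounding the Queue Drift

We prove (9). Fix a priority round on $G_n$ and a block $B_l$. For $s\ge0$, let

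$$V_s^+=\{i\in B_l:Q_i>s\},\qquad V_s^-=\{i\in B_l:Q_i<-s\}.$$

The sets $U_{l-1}$, $U_{l-1}\cup V_s^+$, $U_l\setminus V_s^-$, and $U_l$ are prefixes of the order. Also $V_s^-$ contains only followers. Lemma 1 therefore gives

$$\mathbb E_t(r'-d)(V_s^+)=(r'-r)(V_s^+)-g_l(V_s^+),$$

$$\mathbb E_t(r'-d)(V_s^-)=g_l(B_l\setminus V_s^-)-g_l(B_l).$$

If $V_s^-\neq\emptyset$, the second expression is at least $\gamma$ by Lemma 2.

If $V_s^+\ne\emptyset$, we claim that the first expression is at most $-\gamma/4$. In a critical block, $V_s^+$ omits the anchor, so Lemma 2(a) applies. In a surplus block, every nonempty $V\subseteq B_l$ satisfies

$$(r'-r)(V)=\tfrac12y(V\cap L_l)\le\tfrac12\big(g_l(V)+\tau_n\big)\le g_l(V)-\gamma/4.\tag{12}$$

Here we used $y\in\hat P$, the event $G_n$, Lemma 2(b), and $2\tau_n<\gamma$.

For any vector $z$, we have $\sum_{i\in B_l}Q_iz_i=\int_0^\infty\big(z(V_s^+)-z(V_s^-)\big)ds$. Summing over blocks gives

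$$\mathbb E_t[Q\cdot(r'-d)]\le-\tfrac\gamma4\|Q\|_\infty\le-\kappa\|Q\| .$$

By (12) and Lemma 2(a), $0\le r_i'\le1$ and $r'(B_l)\le\mathbb E\xi_l$. Hence $\|r'-d\|^2\le2m$.

Let $\psi=\|Q+r'-d\|-\|Q\|$. Then $|\psi|\le\sqrt{2m}$ and $\|Q(t+1)\|\le\|Q\|+\psi$, which proves the second part of (9).

If $\|Q\|\ge2m/\kappa$, then $\psi\le(Q\cdot(r'-d)+m)/\|Q\|$ gives $\mathbb E_t\psi\le-\kappa/2$. Since $|\alpha\psi|\le1$,

$$\mathbb E_te^{\alpha\psi}\le1-\alpha\kappa/2+2m\alpha^2=1-\nu .$$

If $\|Q\|<2m/\kappa$, then $\alpha\|Q(t+1)\|\le\frac14+\alpha\sqrt{2m}<\log2$. The two cases prove the first part of (9). ∎

### F. Bounding the Probability of a Bad Epoch

We prove (10). Fix $n\ge n_0$ and drop the subscript from $\lambda_n,\tau_n,q_n,\omega_n$. Consider the process that ignores alarms during epoch $n$. It agrees with LPB until the first alarm. It therefore suffices to show that, with probability at least $1-n^{-4}$, this process satisfies $G_n$, never satisfies (2), and ends with $\|Q\|\le q$.

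**Seven likely events.** Each event below fails with probability at most $(2n)^{-4}$, and $7(2n)^{-4}\le n^{-4}$.

*(E1) All confidence intervals in (3) are valid.* This follows from (3) and $N\le n$.

*(E2) $\|\hat g-g\|_\infty\le\tau/2$.* Hoeffding's inequality and a union bound give failure probability at most $2^{N+1}e^{-8N\lambda}$.

*(E3) $h_i(n)\ge r_in/4$ for all $i$.* Apply (5) to epoch $n/2$ with $z=4\sqrt{n\lambda}\le n$. Except with probability $N^2n(2n)^{-8}$, every arm's deficit over that epoch is at most

$$40\omega+m+\eta+z\le46\,\omega\le r_in/4 .$$

That epoch has $n/2$ rounds, so (E3) follows.

*(E4) $\int_0^1(\hat g-g)(U(s))\,ds\le m\sqrt{2\lambda/n}$.* Apply Hoeffding's inequality to the i.i.d. variables $\int_0^1\rho(A(t)\cap U(s))\,ds\in[0,m]$.

*(E5) If $G_n$ holds, then $\|Q(n+u)\|\le2q$ for all $u\le n$, and $\|Q(2n)\|\le q$.* On $G_n$, (9) gives $\mathbb E_ne^{\alpha\|Q(n+u)\|}\le e^{\alpha q-\nu u}+n$. By Markov's inequality and (8), the failure probability is at most $(3n+1)e^{-\alpha q}\le(3n+1)(2n)^{-6}$.

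*(E6) $\sum_l|M_l(n,n+u)|\le5\omega$ for all $u\le n$.* Since $0\le\xi_l\le|B_l|$, the mean of this sum is at most $\sum_l\sqrt{n|B_l|\,\mathbb E\xi_l}\le\sqrt{mNn}$. Changing one $A(t)$ changes the sum by at most $2m$. By McDiarmid's inequality, it exceeds its mean by $m\sqrt{10n\lambda}$ with probability at most $(2n)^{-5}$. Now take a union bound over $u$.

*(E7) $\sum_{t=n}^{n+u-1}(\theta\cdot d(t)-R(t))\le2\omega$ for all $u\le n$.* The summands are martingale differences with conditional range at most $m$. Apply the maximal Azuma–Hoeffding inequality at level $m\sqrt{2n\lambda}$.

Assume from now on that all seven events hold. By (E3) and (8), $\beta_i(t)<\Delta/4$ throughout the epoch. Lemma 2(c) then gives $G_n$, and (E5) gives the required final queue length. It remains to rule out an alarm.

By (7) and (E5), $\Gamma(n,n+u)\le6\omega$. With (E6) and (E7), this gives, for all $u\le n$,

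$$\sum_i[D_i(n,n+u)]^+\le11\omega,\qquad\sum_{t=n}^{n+u-1}\big(R^\circ-R(t)\big)\le13\omega.\tag{13}$$

**The empirical benchmark.** Fix $t=n+u$ with $u<n$, and put $v=\bar\theta(n+u')$ and $e=v-\theta$. Then $0\le e_i\le2\beta_i(n+u')<\Delta$.

For a surplus block and $W\subseteq L_l$, define

$$\hat c_l(W)=\min_{W\subseteq V\subseteq B_l}\big(\hat g(U_{l-1}\cup V)-\hat g(U_{l-1})\big).$$

Step 1 of Peel ensures $\hat c_l(\emptyset)=0$. The function $\hat c_l$ is nondecreasing. It is also submodular, as one sees by taking the union and intersection of two minimizers. The polytope used in Step 4 is $\hat P_l=\{z\ge0:z(W)\le\hat c_l(W)\text{ for all }W\subseteq L_l\}$. For such a function and any $e\ge0$, Edmonds' greedy theorem [13] states that

$$\max_{z\in\hat P_l}\sum_{i\in L_l}e_iz_i=\int_0^\infty\hat c_l(\{i\in L_l:e_i>s\})\,ds .$$

Fix $s$ for which $l=l(s)$ exists. An arm outside $U(s)\cup L_l$ has $\theta_i\le\phi_l-\Delta$, and hence $v_i\le s$. Therefore

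$$\min_{U\supseteq\{v>s\}}\hat g(U)\le\hat g(U(s))+\hat c_l(\{i\in L_l:e_i>s-\phi_l\}).$$

If $l(s)$ does not exist, then $U(s)=\mathcal N$ and the bound holds without the last term. Integrating, and using (6) and (E4), we get

$$\hat R_t-R^\circ\le m\sqrt{2\lambda/n}+e\cdot r+\sum_{l\text{ surplus}}\ \max_{z\in\hat P_l}\sum_{i\in L_l}e_iz_i.\tag{14}$$

By (E3), $e_i\le7\sqrt{\lambda/(r_in)}$. Hence $e\cdot r\le7\sqrt{mN\lambda/n}$.

For a leader, (1), (E3), and (E5) give

$$h_i(n+u')\ge\frac{r_in}4+\frac{y_iu'}2-2q\ge\frac{y_i(u'+1)}2\ge\frac{y_i(u+1)}4 .$$

The middle step uses $y_i\le1$ and $r_in/4\ge2q+1$, which follows from (8). Thus $e_i\le7\sqrt{\lambda/(y_i(u+1))}$.

Let $z$ collect the maximizers in (14). The first-order optimality condition for $y$ gives $\sum_{i\in L_l}z_i/y_i\le|L_l|$. Also $z(L_l)\le\hat f(U_l)-\hat f(U_{l-1})$. Summing over all leaders and applying the Cauchy–Schwarz inequality,

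$$\sum_i\frac{z_i}{\sqrt{y_i}}\le\Big(\sum_iz_i\Big)^{1/2}\Big(\sum_i\frac{z_i}{y_i}\Big)^{1/2}\le\sqrt{mN}.$$

So the last term of (14) is at most $7\sqrt{mN\lambda/(u+1)}$.

Every partial sum of $\hat R_t-R^\circ$ over the epoch is therefore at most $(\sqrt2+7+14)\omega\le23\omega$. With (13), the two statistics in (2) never exceed $36\omega$ and $11\omega$. No alarm is raised, and (10) follows. ∎

### G. Proof of Theorem 3

All the instances are feasible with $R^*=m/2$. Indeed, the low arms need a total rate of $m/2$, and each group can be played in exactly half of the rounds.

Call the group with random availability *intermittent*. Let $Z$ be the number of rounds before $T$ in which it is available. Let $mH$ count the pairs of such a round and an intermittent arm that is not played in it, so that $0\le H\le T$. The intermittent group receives $m(Z-H)$ plays, and the other group receives at most $m(T-Z+H)$.

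Write $\mathbb E^\delta$ for expectation under parameter $\delta$ in the family being considered. Since $\mathbb E^\delta Z=T/2+\delta T$, we have:

| Family | At parameter $0$ | At parameter $\delta$ |
|---|---|---|
| $I$ | $\mathrm{Reg}(T)=m\,\mathbb E^0H$ | $\mathrm{Vio}(T)\ge m(\delta T-\mathbb E^\delta H)$ |
| $J$ | $\mathrm{Vio}(T)\ge m\,\mathbb E^0H$ | $\mathrm{Reg}(T)\ge m(\delta T-\mathbb E^\delta H)$ |

In parts 1 and 2, the hypothesis thus gives $\mathbb E^0H\le T^{1/4}$. The likelihood ratio of the history under $\delta$ relative to $0$ is

$$(1+2\delta)^Z(1-2\delta)^{T-Z}\le e^{4\delta(Z-T/2)} .$$

By Hoeffding's inequality, under $\delta$ we have $Z-T/2\le\delta T+\sqrt{T\log T}$ except with probability $T^{-2}$. On that event the ratio is at most $T^{41/400}\le T^{1/8}$. For large $T$, it follows that

$$\mathbb E^\delta H\le T^{1/8}\,\mathbb E^0H+T^{-1}\le T^{3/8}+1\le\delta T/2 .$$

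Since $\delta T/2=\frac1{80}\sqrt{T\log T}$, parts 1 and 2 follow.

On $I_0$, the total deficit of the low arms is at least $m(Z-T/2-H)$. Hence

$$\overline{\mathrm{Vio}}(T)\ge m\,\mathbb E^0[Z-T/2]^+-\mathrm{Reg}(T).$$

Here $Z$ is binomial with parameters $T$ and $1/2$, so $\mathbb E^0[Z-T/2]^+\ge\sqrt T/C$. This proves part 3. ∎
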